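\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\St}{\mathcal S}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bD}{\mathbb D}
\newcommand{\al}{\alpha}
\newcommand{\si}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ten}{\otimes}
\newcommand{\id}{\operatorname{id}}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\reg}{\mathrm{reg}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Direct proofs of the equipartition theorems]{Direct proofs of the
asymptotic equipartition theorems in von Neumann algebras}
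\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The asymptotic equipartition property (AEP) says that the smooth max-relative
entropy of many independent copies grows at the rate of the relative entropy.
Fawzi, Gao and Rahaman proved four theorems around this property for
$\sigma$-finite von Neumann algebras: a second-order AEP for states, under a
third moment condition; an AEP for a channel against a replacer channel, when
their R\'enyi divergence with reference is finite for some order $\al>1$; a
regularized chain rule for the sandwiched R\'enyi divergence of order $\al>1$;
and the resulting entropy accumulation bound.

We give short proofs of all four in the same generality. They treat all types
of algebras at once, and use no Haagerup reduction, pinching, operator space
theory or asymptotics of hypothesis testing. The chain rule is obtained by
telescoping Sakai's Radon--Nikodym derivatives along dyadic thresholds.
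\end{abstract}

\maketitle

\section{Introduction}

For $n$ independent samples from a probability distribution $P$, the logarithm
of the likelihood ratio against a second distribution $Q$ is a sum of
independent random variables with mean $D(P\|Q)$. The concentration of this
sum is the asymptotic equipartition property (AEP). On a finite set, with
$D(P\|Q)<\infty$ and $\eps\in(0,1)$, it can be written in terms of the smooth
max-relative entropy as
\[
D_{\max}^{\eps}(P^{\ten n}\|Q^{\ten n})=nD(P\|Q)+O(\sqrt n).
\]

For finite-dimensional quantum systems, the AEP was proved in \cite{TCR}, and
its second-order term was found in \cite{TH,Li}. There are versions for
channels \cite{CMW} and for sequential processes \cite{MFSR}, the latter
resting on a chain rule for R\'enyi divergences \cite{FF}. Fawzi, Gao and
Rahaman \cite{FGR} extended these results to von Neumann algebras, including
those of type III. They adapt the matrix arguments to algebras with a trace,
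and then remove the trace by Haagerup reduction. We know of no other proofs of
their theorems in this generality. The purpose of this paper is to give
simpler ones, which work directly in the given algebra.

\subsection{Results and methods}
The four theorems below are Theorems 1.1--1.4 of \cite{FGR}. As in that paper,
algebras are $\sigma$-finite, functionals are normal, and logarithms are in
base $2$. The definitions, and the standard facts on which the four proofs
rest, are stated in Section~\ref{sec:prelim}. No result of \cite{FGR} is
assumed. We write $G$ for the standard normal distribution function.

\begin{theorem}[AEP for states]\label{thm:states}
Let $\rho$ be a state and $\si$ a positive functional on a von Neumann
algebra. Suppose that the relative entropy $D(\rho\|\si)$, the variance
$V(\rho\|\si)$ and the third moment $T(\rho\|\si)$ are finite. For
$\eps\in(0,1)$ and $n\ge1$,
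\[
\frac1nD_{\max}^{\sqrt\eps}(\rho^{\ten n}\|\si^{\ten n})
=D(\rho\|\si)-\sqrt{\frac{V(\rho\|\si)}{n}}\,G^{-1}(\eps)
+O\Big(\frac{\log(n+1)}{n}\Big),
\]
with an implied constant depending only on $\rho$, $\si$ and $\eps$.
\end{theorem}

In \cite{FGR} this is deduced from the corresponding expansion for hypothesis
testing, which rests on the extension of Li's lemma \cite{Li} by Pautrat and
Wang \cite{PW}. The deduction uses the minimax argument of \cite{ABJT} and
Haagerup reduction. We instead compare $D_{\max}^\eps$ with the spectral
distribution of the relative modular operator. Each direction is an
elementary Hilbert space estimate (Lemma~\ref{lem:spectrum}), after which the
classical Berry--Esseen theorem applies.

\begin{theorem}[AEP for channels]\label{thm:channels}
Let $\Phi:\M_*\to\N_*$ be a channel, $\si$ a state on $\N$, and
$\Psi_\si(\rho)=\rho(1)\si$. If $D_\al^{\rf}(\Phi\|\Psi_\si)<\infty$ for some
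$\al>1$, then for $\eps\in(0,1)$ and $n\ge1$,
\[
D_{\max}^{\eps,\rf}(\Phi^{\ten n}\|\Psi_\si^{\ten n})
=nD^{\rf}(\Phi\|\Psi_\si)+O(\sqrt n),
\]
with an implied constant depending only on $\Phi$, $\si$ and $\eps$.
\end{theorem}

The main ingredient is the additivity of $D_\al^{\rf}(\Phi\|\Psi_\si)$. For
matrices it was derived in \cite{CMW,WBHK} from results on completely bounded
norms \cite{DJKR}, and \cite{FGR} follows this route through vector-valued
$L_p$-spaces and Haagerup reduction. Those arguments contain a change of
variables on the reference system. We show that this change of variables can
be made in any von Neumann algebra and is sufficient by itself
(Proposition~\ref{prop:replacer}).

The third theorem is the main technical result of \cite{FGR}. Its channel
term involves no reference system.

\begin{theorem}[Chain rule]\label{thm:chain}
For channels $\Phi,\Psi:\M_*\to\N_*$, states $\rho,\si$ on $\M$ and
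$\al\in(1,\infty]$,
\[
D_\al(\Phi(\rho)\|\Psi(\si))\le D_\al(\rho\|\si)+D_\al^{\reg}(\Phi\|\Psi).
\]
\end{theorem}

The proof in \cite{FGR} starts from the matrix proof of Berta and Tomamichel
\cite{BT}, which combines pinching with Matsumoto's preparation channel. It
passes through five classes of pairs of states, extends the regularization
theorem for measured R\'enyi divergences to semifinite algebras, and ends with
a Haagerup reduction for channels. We replace all of this by one
decomposition. A state $\rho\le2^N\si$ is dominated, up to a factor $N+1$, by
a sum of $N+1$ positive functionals, where the $k$th is bounded by
$2^{k+2}\si$ and has correspondingly small mass. Each piece is estimated from
the definition of the channel divergence. The total loss is $O(\log(N+2))$,
which disappears on taking tensor powers.

This argument has several precedents. Dominating $\rho$ by a larger operator
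before regularizing is the idea of H.~Fawzi and O.~Fawzi \cite{FF}, who use
pinching for the purpose. Dyadic telescoping is the usual device of real
interpolation. The closest work is that of Wang and Yang \cite{WY}. Building
on Gour \cite{Gour}, they split a finite-dimensional Stinespring isometry
using approximations at two thresholds, and bound each piece by its size and
its domination constant; see also \cite{GJL}. These two papers prove
continuity in $\al$ of regularized channel divergences, and use the chain rule
as a known result.

Iterating the chain rule gives the last theorem.

\begin{theorem}[Relative entropy accumulation]\label{thm:eat}
Let $\Phi_i,\Psi_i:(\M_i)_*\to(\M_{i+1})_*$, $1\le i\le n$, be channels. For
$\eps\in(0,1)$ and $\al\in(1,\infty]$,
\[
D_{\max}^\eps(\Phi_n\circ\dots\circ\Phi_1\|\Psi_n\circ\dots\circ\Psi_1)
\le\sum_{i=1}^nD_\al^{\reg}(\Phi_i\|\Psi_i)
+\frac1{\al-1}\log\frac2{\eps^2}-\log\sqrt{1-\eps^2}.
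\]
\end{theorem}

The proof of the chain rule, in Section~\ref{sec:chain}, uses only
Lemmas~\ref{lem:cut} and~\ref{lem:tail} from Sections~\ref{sec:states}
and~\ref{sec:channels}. In Section~\ref{sec:appl} we also prove the chain rule
for the relative entropy, without the finiteness assumption made in
\cite[Theorem 6.1]{FGR}.

\section{Preliminaries on von Neumann algebras}\label{sec:prelim}

\subsection{Functionals and $L_p$-spaces}
We write $\M_*^+$ for the positive functionals on $\M$, $\St(\M)$ for the
states, and $s(\rho)$ for the support of $\rho$. We use Haagerup's spaces
$L_p(\M)$ \cite{Terp} and identify $\M_*$ with $L_1(\M)$. Thus $a\rho a^*$ is
the functional $x\mapsto\rho(a^*xa)$, and $\rho^{1/2}$ is the vector
representing $\rho$ in the standard form $L_2(\M)$. For $\rho\in\M_*^+$ and
$a_1,\dots,a_m\in\M$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Big(\sum_ia_i\Big)\rho\Big(\sum_ia_i\Big)^*\le m\sum_ia_i\rho a_i^*.
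\end{equation}
\emph{Sakai's Radon--Nikodym theorem} \cite{Sakai} states that if
$\phi\le\chi$ in $\M_*^+$, then $\phi=c\chi c$ for some $c\in\M$ with
$0\le c\le1$.

Two more facts are needed only in Proposition~\ref{prop:replacer}. First, if
$1<p<\infty$ and $x\in L_p(\M)$ has right support $e$, then
\begin{equation}\label{eq:dense}
\overline{\M x}=L_p(\M)e.
\end{equation}
This follows from the Hahn--Banach theorem: an element $w$ of the dual space
$L_{p/(p-1)}(\M)$ that annihilates $\M x$ satisfies $xw=0$, hence $ew=0$.
Second, the tensor product of functionals extends to bilinear maps
$L_p(\M)\times L_p(\N)\to L_p(\M\ten\N)$ with
$\|x\ten y\|_p=\|x\|_p\|y\|_p$, which respect products, adjoints and powers of
positive elements \cite[Lemmas 5 and 11, Theorem 6]{KU}. Here $\M\ten\N$ is
the von Neumann tensor product.

\subsection{Relative entropies}
For $\rho\in\St(\M)$ and $\rho'\in\M_*^+$ with $\rho'(1)\le1$, the fidelity
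is
\[
F(\rho,\rho')=\sup\{|\langle\eta,\rho^{1/2}\rangle|:
\eta\in L_2(\M)\text{ represents }\rho'\}.
\]
We put $D_{\max}(\rho'\|\si)=\log\inf\{\la>0:\rho'\le\la\si\}$. The smooth
version $D_{\max}^\eps(\rho\|\si)$ is the infimum of $D_{\max}(\rho'\|\si)$
over all such $\rho'$ with $F(\rho,\rho')^2\ge1-\eps^2$.

Let $\si\in\M_*^+$ with $s(\rho)\le s(\si)$, and put $\xi=\rho^{1/2}$. We
regard the relative modular operator $\Delta=\Delta(\si,\rho)$ as a positive
self-adjoint operator on $\overline{\M\xi}$; see \cite{Hiai,OP}. By
definition, $\M\xi$ is a core for $\Delta^{1/2}$ and
\begin{equation}\label{eq:modular}
\|\Delta^{1/2}x\xi\|^2=\si\big(x\,s(\rho)\,x^*\big),\qquad x\in\M.
\end{equation}
The \emph{log-likelihood ratio} of $(\rho,\si)$ is a real random variable $L$
whose law is the spectral distribution of $-\log\Delta$ in the vector $\xi$.
This is also the spectral distribution of $\log\Delta(\rho,\si)$ in $\xi$. We
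set
\[
D(\rho\|\si)=\bE L,\qquad V(\rho\|\si)=\operatorname{Var}L,\qquad
T(\rho\|\si)=\bE L^3,
\]
and $D(\rho\|\si)=\infty$ if $s(\rho)\not\le s(\si)$. By \eqref{eq:modular},
$\bE\,2^{-L}\le\si(1)$. So the negative part of $L$ has all moments, and
$T(\rho\|\si)<\infty$ is equivalent to $\bE|L|^3<\infty$. Relative modular
operators factor over tensor products. Hence the log-likelihood ratio of
$(\rho^{\ten n},\si^{\ten n})$ is a sum $S_n$ of $n$ independent copies of
$L$.

\begin{rem}
The formula displayed for $V$ in \cite[Section 2]{FGR} is $\bE L^2$. This
gives the same finiteness hypothesis, but in the expansion $V$ must be the
variance, as in \cite{Li,TH}. The example $\si=\rho/2$, where $L=1$, shows
this.
\end{rem}

Let $1<\al<\infty$ and $\frac1\al+\frac1{\al'}=1$. For nonzero
$\si\in\M_*^+$, Kosaki's norm of $\rho\in\M_*$ is
\[
\|\rho\|_{\al,\si}=\|y\|_\al\qquad\text{if }
\rho=\si^{\frac1{2\al'}}\,y\,\si^{\frac1{2\al'}}\text{ with }
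y\in s(\si)L_\al(\M)s(\si),
\]
and is $\infty$ if there is no such $y$. The element $y$ is unique, and is
positive when $\rho$ is. The sandwiched R\'enyi divergence of a state $\rho$
is $D_\al(\rho\|\si)=\al'\log\|\rho\|_{\al,\si}$, and $D_\infty=D_{\max}$
\cite{BST,Jen}. We use the following basic properties, which are in
\cite[Sections 2.4 and 3]{Jen}, except for additivity
\cite[Proposition 10]{KU}.
\begin{enumerate}
\item[(P1)] On positive functionals, $\|\rho\|_{\al,\si}$ is increasing in
$\rho$ and decreasing in $\si$. Also
$\|\rho\|_{\al,\la\si}=\la^{-1/\al'}\|\rho\|_{\al,\si}$ for $\la>0$.
\item[(P2)] On pairs of states, $D_\al$ is nonnegative, nondecreasing in
$\al$, additive under tensor products and lower semicontinuous in norm. It
satisfies the data processing inequality.
\item[(P3)] If $\rho,\si$ are states and $\|\rho\|_{\al,\si}<\infty$, there
are states $\rho_j$, each dominated by a multiple of $\si$, with
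$\|\rho_j-\rho\|_1\le\|\rho_j-\rho\|_{\al,\si}\to0$.
\item[(P4)] For states with $s(\rho)\le s(\si)$, and $\gamma=1-1/\al$, one has
the comparison with the Petz divergences
\[
\frac1\gamma\log\bE\,2^{\gamma L}\le D_\al(\rho\|\si)
\le\frac1{\al-1}\log\bE\,2^{(\al-1)L}.
\]
\end{enumerate}

\subsection{Quantum channels}
A channel $\Phi:\M_*\to\N_*$ is the pre-adjoint of a normal unital completely
positive map. For $\bD=D$, $D_\al$ or $D_{\max}^\eps$, put
\[
\bD(\Phi\|\Psi)=\sup_{\rho\in\St(\M)}\bD(\Phi(\rho)\|\Psi(\rho)),\qquad
\bD^{\rf}(\Phi\|\Psi)=\sup_\cR\bD(\id_\cR\ten\Phi\|\id_\cR\ten\Psi),
\]
where $\cR$ runs over von Neumann algebras. Thus, as in \cite{FGR}, smoothing
is done separately for each input. For $\bD=D$ or $D_\al$, the sequence
$\bD(\Phi^{\ten n}\|\Psi^{\ten n})$ is superadditive, and
\[
\bD^{\reg}(\Phi\|\Psi)=\lim_n\tfrac1n\bD(\Phi^{\ten n}\|\Psi^{\ten n})
=\sup_n\tfrac1n\bD(\Phi^{\ten n}\|\Psi^{\ten n}).
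\]
By scaling, the definition of $D_\al(\Phi\|\Psi)$ says that
\begin{equation}\label{eq:homog}
\|\Phi(\theta)\|_{\al,\Psi(\theta)}
\le2^{D_\al(\Phi\|\Psi)/\al'}\,\theta(1)^{1/\al}
\qquad\text{for all nonzero }\theta\in\M_*^+.
\end{equation}

\section{The AEP for states}\label{sec:states}

We prove Theorem~\ref{thm:states} in the following form.

\begin{theorem}\label{thm:states2}
Under the hypotheses of Theorem~\ref{thm:states}, let
$r_n=nD(\rho\|\si)-\sqrt{nV(\rho\|\si)}\,G^{-1}(\eps)$. There is a constant
$C=C(\rho,\si,\eps)$ such that for all $n\ge1$,
\[
r_n-\log n-C\le D_{\max}^{\sqrt\eps}(\rho^{\ten n}\|\si^{\ten n})
\le r_n+\tfrac12\log n+C.
\]
\end{theorem}

For $\rho\in\St(\M)$, $\si\in\M_*^+$ and $\la>0$, let $(\rho-\la\si)_+$ be the
positive part in the Jordan decomposition, and let $p$ be its support. The
mass of this positive part is the hockey-stick divergence
\begin{equation}\label{eq:hockey}
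\delta_\la(\rho\|\si)=\rho(p)-\la\si(p).
\end{equation}
Our first lemma is a form of the Datta--Renner lemma \cite{DR}. Its proof by
Sakai's theorem follows \cite[Lemma 4.5]{FGR}. For matrices, the fidelity
bound stated here is due to Regula, Lami and Datta \cite[Theorem 5]{RLD}.

\begin{lemma}\label{lem:cut}
If $\delta_\la(\rho\|\si)\le\delta$, there is $c\in\M$ with $0\le c\le1$ such
that
\[
c\rho c\le\la\si\qquad\text{and}\qquad
\rho\big((1-c)^2\big)\le\rho(1-c^2)\le\delta.
\]
If $\delta<1$, the state $\rho'=c\rho c/\rho(c^2)$ satisfies
$\rho'\le\frac{\la}{1-\delta}\si$ and $F(\rho,\rho')^2\ge1-\delta$.
\end{lemma}

\begin{proof}
The functional $\chi=\la\si+(\rho-\la\si)_+$ dominates both $\la\si$ and
$\rho$. By Sakai's theorem, $\la\si=c\chi c$ with $0\le c\le1$. Then
$c\rho c\le\la\si$ and
\[
\rho(1-c^2)\le\chi(1-c^2)=\chi(1)-\la\si(1)\le\delta.
\]
Since $c^2\le c$, we have $(1-c)^2\le1-c^2$. Finally, the vector
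$c\rho^{1/2}/\rho(c^2)^{1/2}$ represents $\rho'$, so
$F(\rho,\rho')^2\ge\rho(c)^2/\rho(c^2)\ge\rho(c^2)\ge1-\delta$.
\end{proof}

The next lemma connects smoothing with the log-likelihood ratio. The resolvent
bound behind i) is due to Jak\v si\'c, Ogata, Pillet and Seiringer
\cite{JOPS}. We obtain it by completing a square, as in Kosaki's variational
formula \cite{Kosaki}; compare \cite[Appendix B]{CL}. Part ii) takes the place
of Li's lemma \cite{Li,PW}. It also cuts the spectrum of $\Delta$, but does
not require constructing a test in $\M$.

\begin{lemma}\label{lem:spectrum}
Let $\rho\in\St(\M)$ and $\si\in\M_*^+$ with $s(\rho)\le s(\si)$, and let
$\la>0$, $r\in\mathbb R$.
\begin{enumerate}
\item[i)] $\delta_\la(\rho\|\si)\le\bP(L>r)+2^r/\la$.
\item[ii)] If $0\le\rho'\le\la\si$ and $\rho'(1)\le1$, then
$F(\rho,\rho')\le\sqrt{\bP(L<r)}+\sqrt{\la2^{-r}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
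i) Take $p$ as in \eqref{eq:hockey} and put $v=p\xi$. Then
$\rho(p)=\langle\xi,v\rangle=\|v\|^2$, and $\|\Delta^{1/2}v\|^2\le\si(p)$ by
\eqref{eq:modular}. Therefore
\[
\delta_\la(\rho\|\si)\le2\langle\xi,v\rangle-\|(1+\la\Delta)^{1/2}v\|^2
\le\|(1+\la\Delta)^{-1/2}\xi\|^2=\bE\,\frac1{1+\la2^{-L}}.
\]
The last fraction is at most $1$, and is at most $2^r/\la$ when $L\le r$.

ii) Let $\eta$ represent $\rho'$, so that $\|\eta\|\le1$. For $x\in\M$,
\[
|\langle\eta,x\xi\rangle|^2=|\langle s(\rho)x^*\eta,\xi\rangle|^2
\le\rho'\big(x\,s(\rho)\,x^*\big)\le\la\|\Delta^{1/2}x\xi\|^2.
\]
As $\M\xi$ is a core, $|\langle\eta,v\rangle|^2\le\la\|\Delta^{1/2}v\|^2$ for
every $v$ in the domain of $\Delta^{1/2}$. For $v=1_{[0,2^{-r}]}(\Delta)\xi$
we have $\|\Delta^{1/2}v\|^2\le2^{-r}$ and $\|\xi-v\|^2=\bP(L<r)$. The claim
follows from
$|\langle\eta,\xi\rangle|\le\|\xi-v\|+|\langle\eta,v\rangle|$.
\end{proof}

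\begin{proof}[Proof of Theorem~\ref{thm:states2}]
Write $D=D(\rho\|\si)$ and $V=V(\rho\|\si)$. There is a constant $b$ such
that, for all large $n$,
\begin{equation}\label{eq:BE}
\bP(S_n>r_n+b)\le\eps-n^{-1/2},\qquad
\bP(S_n<r_n-b)\le1-\eps-n^{-1/2}.
\end{equation}
If $V=0$, then $S_n=r_n$ almost surely and $b=1$ works. If $V>0$, the
Berry--Esseen theorem \cite[XVI.5]{Feller} gives
$\bP(S_n\le nD+u\sqrt{nV})=G(u)+O(n^{-1/2})$ uniformly in $u$. Take
$u=G^{-1}(1-\eps)\pm b/\sqrt{nV}$. Since $G'>0$, a sufficiently large $b$
gives \eqref{eq:BE}.

For the upper bound, let $r=r_n+b$ and $\la=\sqrt n\,2^r$. By
Lemma~\ref{lem:spectrum} i) and \eqref{eq:BE},
$\delta_\la(\rho^{\ten n}\|\si^{\ten n})\le\eps$. Lemma~\ref{lem:cut} then
gives
\[
D_{\max}^{\sqrt\eps}(\rho^{\ten n}\|\si^{\ten n})
\le r_n+b+\tfrac12\log n-\log(1-\eps).
\]

For the lower bound, let $r=r_n-b$, and let $\rho'\le\la\si^{\ten n}$ be
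admissible in the definition of
$D_{\max}^{\sqrt\eps}(\rho^{\ten n}\|\si^{\ten n})$. By
Lemma~\ref{lem:spectrum} ii) and \eqref{eq:BE},
\[
\sqrt{\la2^{-r}}\ge\sqrt{1-\eps}-\sqrt{1-\eps-n^{-1/2}}\ge\frac1{2\sqrt n}.
\]
Thus $\log\la\ge r_n-b-\log(4n)$.

The same two lemmas, with $r$ very large or very negative, show that
$D_{\max}^{\sqrt\eps}(\rho^{\ten n}\|\si^{\ten n})$ is finite for every $n$.
So the finitely many remaining $n$ are absorbed in $C$.
\end{proof}

\section{The AEP for channels}\label{sec:channels}

Fix a channel $\Phi:\M_*\to\N_*$ and a state $\si$ on $\N$. For a positive
functional $\rho$ on $\cR\ten\M$, write $\rho_\cR$ for its restriction to
$\cR$ and $\hat\rho=(\id_\cR\ten\Phi)(\rho)$. Note that
$(\id_\cR\ten\Psi_\si)(\rho)=\rho_\cR\ten\si$. We begin with additivity.

\begin{theorem}\label{thm:add}
For $1<\al<\infty$ and $n\ge1$,
\[
D_\al^{\rf}(\Phi^{\ten n}\|\Psi_\si^{\ten n})=nD_\al^{\rf}(\Phi\|\Psi_\si).
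\]
\end{theorem}

It follows from a bound for a single use of the channel; for matrices, compare
\cite{CMW} and \cite[Proposition 41]{WBHK}.

\begin{prop}\label{prop:replacer}
For $1<\al<\infty$, $\rho\in\St(\cR\ten\M)$ and $\omega\in\St(\cR)$,
\[
D_\al(\hat\rho\|\omega\ten\si)
\le D_\al(\rho_\cR\|\omega)+D_\al^{\rf}(\Phi\|\Psi_\si).
\]
\end{prop}

\begin{proof}
Assume that the right side is finite. Put $t=\frac1{2\al'}$ and
$K=2^{D_\al^{\rf}(\Phi\|\Psi_\si)/\al'}$, and identify $a\in\cR$ with
$a\ten1$. By the definition of the norm, there is $\kappa\in\cR_*^+$ with
\[
\rho_\cR=\omega^t\kappa^{1/\al}\omega^t,\qquad
e:=s(\kappa)\le s(\omega),\qquad
\kappa(1)^{1/\al}=\|\rho_\cR\|_{\al,\omega}.
\]
We will apply the channel to an input $\nu$ with $\nu_\cR=\kappa$. For
invertible matrices one defines $\nu$ by $\rho=b\nu b^*$, where
$b=\omega^t\kappa^{-t}$. In general, \eqref{eq:dense} provides $b_j\in\cR$
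with
\[
b_j\kappa^t\to\omega^te\quad\text{in }L_{2\al'}(\cR).
\]
By H\"older's inequality, $b_j\kappa^{1/2}\to z:=\omega^t\kappa^{1/(2\al)}$ in
$L_2(\cR)$. We have $zz^*=\rho_\cR$, and the right support of $z$ is $e$
because $e\le s(\omega)$. By \eqref{eq:dense}, the map
$az\mapsto a\rho^{1/2}$, $a\in\cR$, therefore extends to an isometry
$U:L_2(\cR)e\to L_2(\cR\ten\M)$ commuting with the left action of $\cR$. Let
$\nu$ be the functional represented by $U\kappa^{1/2}$. Then $\nu_\cR=\kappa$.
Moreover $b_jU\kappa^{1/2}\to Uz=\rho^{1/2}$, so $b_j\nu b_j^*\to\rho$ in
norm.

By \eqref{eq:homog} applied to $\nu$, there is $y\in L_\al(\cR\ten\N)$,
supported in $e\ten s(\si)$, with
\[
\hat\nu=(\kappa^t\ten\si^t)\,y\,(\kappa^t\ten\si^t),\qquad
\|y\|_\al\le K\kappa(1)^{1/\al}.
\]
The map $\id_\cR\ten\Phi$ is continuous and commutes with multiplication by
$\cR$ on either side. Using H\"older's inequality again,
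\[
\hat\rho=\lim_jb_j\hat\nu b_j^*
=\lim_j(b_j\kappa^t\ten\si^t)\,y\,(b_j\kappa^t\ten\si^t)^*
=(\omega\ten\si)^t\,y\,(\omega\ten\si)^t.
\]
Hence $\|\hat\rho\|_{\al,\omega\ten\si}=\|y\|_\al\le
K\|\rho_\cR\|_{\al,\omega}$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
Product inputs give the inequality $\ge$. Conversely, let $\rho$ be a state on
$\cR\ten\M^{\ten n}$. Let $\rho_k$ be the state on $\cR\ten\N^{\ten k}$
obtained by applying $\Phi$ to the first $k$ copies of $\M$ and discarding the
others. Proposition~\ref{prop:replacer}, with reference algebra
$\cR\ten\N^{\ten(k-1)}$, gives
\[
D_\al(\rho_k\|\rho_\cR\ten\si^{\ten k})
\le D_\al(\rho_{k-1}\|\rho_\cR\ten\si^{\ten(k-1)})
+D_\al^{\rf}(\Phi\|\Psi_\si).
\]
Iterate, starting from $\rho_0=\rho_\cR$.
\end{proof}

We also need the familiar Markov inequality for the R\'enyi divergence;
compare \cite{TCR} and \cite[Lemma 4.5]{FGR}.

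\begin{lemma}\label{lem:tail}
For any two states $\rho,\si$ on a von Neumann algebra, $1<\al<\infty$,
$\la>0$ and $\eps\in(0,1)$,
\begin{align}
\delta_\la(\rho\|\si)&\le\la^{1-\al}\|\rho\|_{\al,\si}^\al,\label{eq:tail}\\
D_{\max}^\eps(\rho\|\si)&\le D_\al(\rho\|\si)
+\frac1{\al-1}\log\frac2{\eps^2}-\log\sqrt{1-\eps^2}.\label{eq:maxrenyi}
\end{align}
\end{lemma}

\begin{proof}
Assume $\|\rho\|_{\al,\si}<\infty$, so that $s(\rho)\le s(\si)$. If
$\delta_\la(\rho\|\si)>0$, the projection $p$ in \eqref{eq:hockey} satisfies
$\rho(p)>\la\si(p)>0$. Data processing for the measurement $\{p,1-p\}$ gives
\[
\delta_\la(\rho\|\si)\le\rho(p)\le\la^{1-\al}\rho(p)^\al\si(p)^{1-\al}
\le\la^{1-\al}\|\rho\|_{\al,\si}^\al.
\]
For \eqref{eq:maxrenyi}, choose $\la$ so that the right side of
\eqref{eq:tail} equals $\eps^2/2$. Apply Lemma~\ref{lem:cut} with
$\delta=\eps^2/2$, and use $1-\eps^2/2\ge\sqrt{1-\eps^2}$.
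\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:channels}]
We may take $\al<\infty$. Put $\gamma=1-1/\al$ and
$d=D^{\rf}(\Phi\|\Psi_\si)$. For an input $\rho\in\St(\cR\ten\M)$, let $L$ be
the log-likelihood ratio of $(\hat\rho,\rho_\cR\ten\si)$, so that $d$ is the
supremum of $\bE L$ over all $\cR$ and $\rho$. By (P4) and
$\bE\,2^{-\gamma L}\le(\bE\,2^{-L})^\gamma\le1$,
\[
\bE\,2^{\gamma|L|}\le1+2^{\gamma D_\al^{\rf}(\Phi\|\Psi_\si)}.
\]
So there is $C>0$, independent of $\cR$ and $\rho$, with
$\bE[L^22^{\gamma|L|/2}]\le C$. In particular $d<\infty$.

For the upper bound, let $0<s\le\gamma/2$. From (P4), $\ln x\le x-1$ and
$e^u\le1+u+\frac12u^2e^{|u|}$, we get
\[
D_{1+s}(\hat\rho\|\rho_\cR\ten\si)\le\frac{\bE\,2^{sL}-1}{s\ln2}
\le\bE L+Cs.
\]
Thus $D_{1+s}^{\rf}(\Phi\|\Psi_\si)\le d+Cs$. By \eqref{eq:maxrenyi} and
Theorem~\ref{thm:add},
\[
D_{\max}^{\eps,\rf}(\Phi^{\ten n}\|\Psi_\si^{\ten n})
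\le nd+nCs+\frac1s\log\frac2{\eps^2}-\log\sqrt{1-\eps^2}.
\]
For $s=\gamma/(2\sqrt n)$ this is $nd+O(\sqrt n)$.

For the lower bound, use the input $\rho^{\ten n}$. Put $f=\sqrt{1-\eps^2}$
and $r=n\bE L-2\sqrt{Cn}/f$. Chebyshev's inequality gives
$\bP(S_n<r)\le f^2/4$. By Lemma~\ref{lem:spectrum} ii), every admissible
$\rho'\le\la(\rho_\cR\ten\si)^{\ten n}$ has $\la2^{-r}\ge f^2/4$. Hence
\[
D_{\max}^{\eps,\rf}(\Phi^{\ten n}\|\Psi_\si^{\ten n})
\ge n\bE L-\frac{2\sqrt{Cn}}{f}+\log\frac{f^2}4.
\]
The error terms do not depend on $\cR$ or $\rho$, so we may replace $\bE L$ by
its supremum $d$.
\end{proof}

\section{The chain rule and sequences of channels}\label{sec:chain}

\subsection{The chain rule}
Theorem~\ref{thm:chain} follows from a one-shot inequality whose error term
does not depend on the algebras or on the channels.

\begin{theorem}\label{thm:oneshot}
Let $\Phi,\Psi:\M_*\to\N_*$ be channels and $1<\al<\infty$. If
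$\rho,\si\in\St(\M)$ and $\rho\le2^N\si$ for an integer $N\ge0$, then
\[
D_\al(\Phi(\rho)\|\Psi(\si))\le D_\al(\rho\|\si)+D_\al(\Phi\|\Psi)
+\al'\log\big(8(N+1)^2\big).
\]
\end{theorem}

\begin{proof}
Put $Q=\|\rho\|_{\al,\si}^\al\ge1$ and $K=2^{D_\al(\Phi\|\Psi)/\al'}$, which
we may assume finite. For $0\le k<N$, let $c_k$ be given by
Lemma~\ref{lem:cut} with $\la=2^k$ and with the bound \eqref{eq:tail} as
$\delta$. Set $c_{-1}=0$ and $c_N=1$. Then for all $-1\le k\le N$,
\[
c_k\rho c_k\le2^k\si,\qquad\rho\big((1-c_k)^2\big)\le2^{k(1-\al)}Q.
\]
For $0\le k\le N$, put $d_k=c_k-c_{k-1}$ and $\theta_k=d_k\rho d_k$. Apply
\eqref{eq:cs} to each of the three identities
\[
1=\sum_{k=0}^Nd_k,\qquad d_k=c_k-c_{k-1},\qquad d_k=(1-c_{k-1})-(1-c_k).
\]
This gives, respectively,
\begin{equation}\label{eq:pieces}
\rho\le(N+1)\sum_{k=0}^N\theta_k,\qquad\theta_k\le2^{k+2}\si,\qquad
\theta_k(1)\le4\cdot2^{(k-1)(1-\al)}Q.
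\end{equation}
In particular $\Psi(\theta_k)\le2^{k+2}\Psi(\si)$. For each nonzero
$\theta_k$, (P1), \eqref{eq:homog} and \eqref{eq:pieces} yield
\begin{align*}
\|\Phi(\theta_k)\|_{\al,\Psi(\si)}
&\le2^{(k+2)/\al'}\|\Phi(\theta_k)\|_{\al,\Psi(\theta_k)}
\le2^{(k+2)/\al'}K\,\theta_k(1)^{1/\al}\\
&\le8^{1/\al'}4^{1/\al}KQ^{1/\al}\le8K\|\rho\|_{\al,\si}.
\end{align*}
By the first inequality in \eqref{eq:pieces}, (P1) and the triangle
inequality,
\[
\|\Phi(\rho)\|_{\al,\Psi(\si)}
\le(N+1)\sum_{k=0}^N\|\Phi(\theta_k)\|_{\al,\Psi(\si)}
\le8(N+1)^2K\|\rho\|_{\al,\si}.
\]
Take logarithms and multiply by $\al'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Let $\al<\infty$, and suppose first that $\rho\le2^N\si$. Then
$\rho^{\ten n}\le2^{nN}\si^{\ten n}$, so Theorem~\ref{thm:oneshot} and
additivity give
\[
nD_\al(\Phi(\rho)\|\Psi(\si))\le nD_\al(\rho\|\si)
+D_\al(\Phi^{\ten n}\|\Psi^{\ten n})+\al'\log\big(8(nN+1)^2\big).
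\]
Dividing by $n$ and letting $n\to\infty$ proves the claim for such $\rho$.

In general we may assume $D_\al(\rho\|\si)<\infty$. The claim holds for the
states $\rho_j$ of (P3). As $D_\al(\rho_j\|\si)\to D_\al(\rho\|\si)$ and
$\Phi(\rho_j)\to\Phi(\rho)$ in norm, it passes to $\rho$ by lower
semicontinuity.

For $\al=\infty$, the inequalities $\rho\le\la\si$ and
$\Phi(\si)\le\mu\Psi(\si)$ imply $\Phi(\rho)\le\la\mu\Psi(\si)$. This
suffices, since
$D_{\max}(\Phi(\si)\|\Psi(\si))\le D_\infty^{\reg}(\Phi\|\Psi)$.
\end{proof}

\subsection{Sequences of channels}

\begin{proof}[Proof of Theorem~\ref{thm:eat}]
Fix an input $\rho_0=\si_0\in\St(\M_1)$, and put $\rho_i=\Phi_i(\rho_{i-1})$
and $\si_i=\Psi_i(\si_{i-1})$. Since $D_\al(\rho_0\|\si_0)=0$, applying
Theorem~\ref{thm:chain} $n$ times gives
\[
D_\al(\rho_n\|\si_n)\le\sum_{i=1}^nD_\al^{\reg}(\Phi_i\|\Psi_i).
\]
Now use \eqref{eq:maxrenyi}, which is trivial for $\al=\infty$, and take the
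supremum over $\rho_0$.
\end{proof}

\section{Application: the chain rule at order one}\label{sec:appl}

For matrices, the chain rule for the relative entropy is due to Fang, Fawzi,
Renner and Sutter \cite{FFRS}. It is extended to von Neumann algebras in
\cite[Theorem 6.1]{FGR}, with a reference system and under the assumption
$D_{\max}^{\rf}(\Phi\|\Psi)<\infty$; see \cite{BKSD} for $B(\mathcal H)$. The
lemmas of Section~\ref{sec:states} give it with neither.

\begin{theorem}
For channels $\Phi,\Psi:\M_*\to\N_*$ and $\rho,\si\in\St(\M)$,
\[
D(\Phi(\rho)\|\Psi(\si))\le D(\rho\|\si)+D^{\reg}(\Phi\|\Psi).
\]
\end{theorem}

We use three standard properties of $D$ \cite[Chapter 5]{OP}. It is lower
semicontinuous. For states with $\psi\le\la\phi$, it satisfies
$D(\omega\|\phi)\le D(\omega\|\psi)+\log\la$. Finally,
$\sum_iD(\omega_i\|\phi)\le D(\omega\|\phi^{\ten n})$ when $\omega$ is a state
with marginals $\omega_1,\dots,\omega_n$. We smooth the input as in
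\cite{FFRS}, and pass to a marginal as in \cite{WGE}.

\begin{proof}
Assume $D(\rho\|\si)<\infty$ and choose $a>a'>D(\rho\|\si)$. By the weak law
of large numbers and Lemma~\ref{lem:spectrum} i) with $r=na'$, we have
$\delta_{2^{na}}(\rho^{\ten n}\|\si^{\ten n})\to0$. For large $n$,
Lemma~\ref{lem:cut} gives states $\rho_n\le2^{na+1}\si^{\ten n}$ with
$F(\rho^{\ten n},\rho_n)\to1$, and hence $\|\rho_n-\rho^{\ten n}\|_1\to0$.
Among the $n$ marginals of $\Phi^{\ten n}(\rho_n)$, let $\tau_n$ minimize
$D(\,\cdot\,\|\Psi(\si))$. Then $\tau_n\to\Phi(\rho)$ in norm, and
\begin{align*}
nD(\tau_n\|\Psi(\si))&\le D\big(\Phi^{\ten n}(\rho_n)\|\Psi(\si)^{\ten n}\big)\\
&\le D\big(\Phi^{\ten n}(\rho_n)\|\Psi^{\ten n}(\rho_n)\big)+na+1
\le nD^{\reg}(\Phi\|\Psi)+na+1.
\end{align*}
Divide by $n$, use lower semicontinuity, and let $a$ decrease to
$D(\rho\|\si)$.
\end{proof}

\end{document}
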